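# The Optimal Complexity of Deterministic Logistic Fictitious Play With Alternating Moves and Balanced Step-Size Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Zhu showed that deterministic logistic fictitious play reduces the duality gap of an entropy-regularized zero-sum game by a factor $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ iterations, where $\kappa$ is the condition number. We determine how far this can be improved when the players move in turn, each with her own predetermined sequence of step-sizes. The sequences may vary arbitrarily in time, provided that the two step-sizes of each iteration are within a factor $\kappa^{1/250}$ of each other. Over games of all sizes, the optimal worst-case number of iterations is
$$\Theta\Big(\sqrt\kappa\,\min\big\{\ln\kappa\,\ln(1/\varepsilon),\ \ln^2\kappa+\ln(1/\varepsilon)\big\}\Big).$$
The main part is the lower bound, for which we build a hard game from the schedule. At accuracy $\varepsilon=1/\kappa$, alternation thus gives a nearly quadratic speed-up, but every such schedule remains slower than extragradient methods by a factor of order $\ln\kappa$.

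## 1 Introduction

Given a payoff matrix $A\in\mathbb R^{m\times n}$ and a parameter $\eta>0$, consider the game
$$\min_{x\in\Delta_n}\max_{y\in\Delta_m}\ y^\top Ax+\eta h(x)-\eta h(y),\tag{P}$$
where $\Delta_n$ is the probability simplex and $h(x):=\sum_i x_i\ln x_i$. Player I chooses $x$ and player II chooses $y$. Writing $\mathrm{sm}(u)_i:=e^{u_i}/\sum_k e^{u_k}$, their logit responses are
$$\mathsf P_{\mathsf x}(y):=\mathrm{sm}(-A^\top y/\eta),\qquad \mathsf P_{\mathsf y}(x):=\mathrm{sm}(Ax/\eta).$$
The duality gap is
$$\Delta(x,y):=\eta\ln\sum_j e^{(Ax)_j/\eta}+\eta h(x)+\eta\ln\sum_i e^{-(A^\top y)_i/\eta}+\eta h(y).$$
The condition number of (P) is $\max_{j,i}A_{ji}^2/\eta^2$. Throughout, $\kappa\ge2$ is an upper bound on it. We study the following method.

> **Algorithm 1** (Alternating deterministic logistic fictitious play)
>
> **Input:** $x^0\in\Delta_n$, $y^0\in\Delta_m$, and a schedule $\{(\alpha_t,\beta_t)\}_{t\ge0}\subseteq(0,1]^2$.
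>
> **At iteration $t\in\{0,1,\dots\}$:**
> 1. $x^{t+1}:=(1-\alpha_t)x^t+\alpha_t\mathsf P_{\mathsf x}(y^t)$
> 2. $y^{t+1}:=(1-\beta_t)y^t+\beta_t\mathsf P_{\mathsf y}(x^{t+1})$

Taking $\beta_t=\alpha_t$ and using $x^t$ in place of $x^{t+1}$ in Step 2 gives the simultaneous method D-LFP of Zhao and Zhu [1]. It is the deterministic counterpart of the logistic fictitious play of Fudenberg and Kreps [2].

### 1.1 Review of Computational Guarantees and Lower Bounds

Zhao and Zhu [1] identified D-LFP as a generalized Frank-Wolfe method with dual averaging, and proved that its gap contracts by $1-1/(4\kappa)$ per iteration. Burns and Liang [3, Section 4] obtained the factor $\kappa/(1+\kappa)$, and obtained acceleration by adding a third average. The extragradient and optimistic methods of Cen, Wei and Chi [4, Theorem 1] reduce the gap of (P) by a factor $\varepsilon$ in $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ iterations.

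Alternation is known to help in unregularized games. For alternating mirror descent, Wibisono, Tao and Piliouras [5] and Katona, Wang and Wibisono [6] used modified energies to prove regret bounds $O(T^{1/3})$ and $O(T^{1/5})$. Nan and Kroer [7] recently proved $O(\ln T)$, including for the entropy regularizer. These are upper bounds and control averaged strategies. The $\Omega(T^{1/3})$ bound of Hait et al. [8] concerns a fixed learning rate and adversarial losses, so it does not apply to self-play.

Lower bounds against arbitrary predetermined schedules have been proved for gradient descent by Ma and Chen [9] and Liu and Ye [10], and for the heavy-ball method by Ma and Zhang [11]. There one may design the objective among all smooth convex, or strongly convex, functions. In (P) the nonlinearity is fixed and analytic, and only the matrix is free. Linearization, as in [12], gives only $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ (see Lemma 2.1).

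### 1.2 Main Contributions

Call a schedule *balanced* if $\kappa^{-1/250}\le\alpha_t/\beta_t\le\kappa^{1/250}$ for all $t$. In particular, every schedule with $\alpha_t=\beta_t$ is balanced. Let $N(\kappa,\varepsilon)$ be the least $T$ for which some balanced schedule guarantees
$$\Delta(x^T,y^T)\le\varepsilon\,\Delta(x^0,y^0)$$
in Algorithm 1, for all starting points and all games (of any size) with condition number at most $\kappa$. The schedule may depend on $\kappa$ and $\varepsilon$.

**Theorem 1.1.** *For all $\kappa\ge2$ and $0<\varepsilon\le1/2$, up to absolute constant factors,*
$$N(\kappa,\varepsilon)\asymp\sqrt\kappa\,\min\big\{\ln\kappa\,\ln(1/\varepsilon),\ \ln^2\kappa+\ln(1/\varepsilon)\big\}.$$

Our main contribution is the lower bound (Theorem 4.1). It shows that, for a balanced schedule and up to $\exp(\kappa^{1/250})$ iterations, a reduction of the worst-case gap by a small power of $\kappa$ must be paid for by steps of size $O(1/(\sqrt\kappa\ln\kappa))$. Longer steps do not help, however they are arranged. This contrasts with gradient descent, where long steps improve the exponent of $\kappa$ (see [10]).

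Our second contribution is the matching upper bound (Theorem 3.1), which needs only two values of the step-size.

Several ingredients come from earlier work. Tailoring an instance to a schedule is the approach of [9, 10, 11]. Games in which play moves along a chain of actions appear in lower bounds for fictitious play, e.g., [13]. Lemma 4.3 is the rounding argument of Bárány and Grinberg [14]. Lemma 3.1 is a dimension-free form of classical backward error analysis [15, 16], whose use in games goes back to [5, 6].

Our results do not cover adaptive or random step-sizes, or sampled actions. The extra logarithm is proved only for balanced schedules, and the number of actions in the hard game grows linearly with $T$.

**Notations.** $\mathrm{KL}$ is the Kullback-Leibler divergence, $e_i$ is a coordinate vector, and $a_+:=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $\kappa\to\infty$.

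## 2 Preliminaries

The game (P) has a unique solution, which satisfies $x^*=\mathsf P_{\mathsf x}(y^*)$ and $y^*=\mathsf P_{\mathsf y}(x^*)$. For a pair $z=(\pi,\sigma)$ of positive probability vectors, define
$$H(z):=\mathrm{KL}(x^*\|\pi)+\mathrm{KL}(y^*\|\sigma),\qquad |z|:=\|\pi-x^*\|_1+\|\sigma-y^*\|_1 .$$
Pinsker's inequality gives $|z|^2\le4H(z)$. Expanding the divergences and using $\Delta(x^*,y^*)=0$ gives
$$\Delta(x,y)/\eta=\mathrm{KL}(x\|x^*)+\mathrm{KL}(y\|y^*)+H\big(\mathsf P_{\mathsf x}(y),\mathsf P_{\mathsf y}(x)\big).\tag{2.1}$$
We also use that $\mathrm{sm}$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, and we call its argument the *logits*.

The next lemma records what linearization yields. It shows that the factor in [3] is the best possible for D-LFP.

**Lemma 2.1.** *For any step-sizes, the supremum of $\Delta(x^T,y^T)/\Delta(x^0,y^0)$ over starting points and $2\times2$ games with condition number at most $\kappa$ is at least $(\kappa/(1+\kappa))^T$ for D-LFP. For Algorithm 1 it is at least $e^{-4T/\sqrt\kappa}$.*

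*Proof.* Let $A=\eta\omega\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ with $|\omega|\le\sqrt\kappa$. In the coordinates $u=x_1-x_2$ and $v=y_1-y_2$, the responses are $-\tanh(\omega v)$ and $\tanh(\omega u)$. Near the origin, $\Delta\sim\frac\eta2(1+\omega^2)(u^2+v^2)$. Hence it suffices to consider the linearized iteration.

For D-LFP with $\omega=\sqrt\kappa$, each step multiplies $u^2+v^2$ by $(1-\alpha_t)^2+\alpha_t^2\kappa\ge\kappa/(1+\kappa)$.

For Algorithm 1, the $T$-step matrix $L(\omega)$ is a polynomial of degree at most $2T$, and $L(\mathrm i)$ fixes the vector $(1,\mathrm i)$. By Bernstein's inequality, a polynomial $P$ of degree $d$ satisfies $|P(\mathrm iy)|\le e^{d|y|}\max_{[-1,1]}|P|$ for real $y$. Thus $\|L(\omega)\|_2\ge e^{-2T/\sqrt\kappa}$ for some real $|\omega|\le\sqrt\kappa$. ∎

## 3 Convergence Rate of Algorithm 1

Let $B:=A/(\eta\sqrt\kappa)$, whose entries lie in $[-1,1]$. Define $\Phi_\tau(\pi,\sigma):=(\pi',\sigma')$, with entrywise operations, by
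$$\sigma'\propto\sigma\,e^{\tau B(\pi-x^*)},\qquad \pi'\propto\pi\,e^{-\tau B^\top(\sigma'-y^*)} .$$
This map nearly conserves a perturbation of $H$. The proof is in Appendix A.

**Lemma 3.1.** *For $0<\tau\le c$ there are functions $Q_1,Q_2$ with*
$$|Q_i(z)|\le C\tau|z|^2,\qquad |Q_i(z)-Q_i(\tilde z)|\le C\tau(|z|+|\tilde z|)\,\|z-\tilde z\|_1,$$
*such that $E_i:=H+Q_i$ satisfy*
$$|E_1(\Phi_\tau z)-E_1(z)|\le C\tau e^{-c/\tau}|z|^2,\qquad |E_2(\Phi_\tau z)-E_2(z)|\le C\tau|z|^3 .$$

**Theorem 3.1.** *There are absolute constants $c_1,C_1>0$ with the following property. Choose $\alpha_t=\beta_t=c_1/(\sqrt\kappa\ln\kappa)$ for $t<C_1\sqrt\kappa\ln^2\kappa$, and $\alpha_t=\beta_t=c_1/\sqrt\kappa$ afterwards. Then for every game with condition number at most $\kappa$ and every starting point,*
$$\Delta(x^t,y^t)\le C\exp\Big(-\tfrac18\textstyle\sum_{k<t}\alpha_k\Big)\Delta(x^0,y^0),\qquad\forall\,t\ge0 .$$

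*Proof.* We analyze each phase as a run with a constant step-size $\alpha$, where $\tau:=\alpha\sqrt\kappa$ is small. Let $z_t:=(\mathsf P_{\mathsf x}(y^t),\mathsf P_{\mathsf y}(x^t))$. Fix $t$ and write $z_t=z=(\pi,\sigma)$. Define $\bar z=(\bar\pi,\bar\sigma)$ by $\bar\pi\propto\pi^{1-\alpha}(x^*)^\alpha$ and $\bar\sigma\propto\sigma^{1-\alpha}(y^*)^\alpha$. Then $z_{t+1}=(\pi^+,\sigma^+)$ satisfies
$$\sigma^+\propto\bar\sigma\,e^{\tau B(\pi-x^*)},\qquad\pi^+\propto\bar\pi\,e^{-\tau B^\top(\sigma^+-y^*)} .\tag{3.1}$$

*Step 1: the passage from $z$ to $\bar z$.* Put $d_t:=H(z)-H(\bar z)$ and $\nu:=\min\{1,\sqrt{H(z)}\}$. We claim that
$$\alpha H(z)\le d_t,\qquad \nu\|z-\bar z\|_1\le Cd_t,\qquad \alpha\,\mathrm{KL}(\pi\|x^*)+\alpha\,\mathrm{KL}(\sigma\|y^*)\le Cd_t .\tag{3.2}$$
We treat $\pi$, as $\sigma$ is identical. Let $\pi_\gamma\propto\pi^\gamma(x^*)^{1-\gamma}$ and $\varphi(\gamma):=\mathrm{KL}(x^*\|\pi_\gamma)$. The function $\varphi$ is convex with $\varphi(0)=0$, which gives the first inequality. Moreover,
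$$\gamma\varphi'(\gamma)=\varphi(\gamma)+\mathrm{KL}(\pi_\gamma\|x^*).$$

With $L:=\ln(\pi_\gamma/x^*)$ and expectations under $\pi_\gamma$, we have
$$\gamma\|\partial_\gamma\pi_\gamma\|_1=2\,\mathbb E(\mathbb EL-L)_+\le2\,\mathrm{KL}(\pi_\gamma\|x^*)+\|\pi_\gamma-x^*\|_1\le2\gamma\varphi'(\gamma)+\sqrt{2\varphi(1)} .$$
Integrating over $[1-\alpha,1]$ gives $\|z-\bar z\|_1\le2d_t+C\alpha\sqrt{H(z)}$, and hence the second inequality.

For the third, $\ln(\pi/x^*)$ has oscillation at most $4\sqrt\kappa$, so $\pi\le e^{4\tau}\bar\pi\le2\bar\pi$. The function $\chi(u):=u\ln u-u+1$ satisfies
$$\chi(u)\le4(u-1-\ln u)+C\chi(\bar u)\qquad\text{whenever }\bar u\ge u/2,$$
as one sees by treating $u\le4$ and $u>4$ separately. Thus $\mathrm{KL}(\pi\|x^*)\le4\varphi(1)+C\,\mathrm{KL}(\bar\pi\|x^*)$. Finally, $\alpha\,\mathrm{KL}(\bar\pi\|x^*)\le\alpha\varphi'(1-\alpha)\le d_t$.

*Step 2: decrease of the modified energy.* Let $E=E_1$ in the first phase and $E=E_2$ in the second, and write $E=H+Q$. For small $\tau$ we have $H/2\le E\le2H$.

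By (3.1), the logits of $z_{t+1}$ and $\Phi_\tau\bar z$ differ by at most $C\tau\|z-\bar z\|_1$, and both are within $C\tau\nu$ of those of $\bar z$. Hence $|\cdot|\le C\nu$ on the segment joining them in logit space. The gradient of $H$ in the logits has $\ell_1$-norm $|\cdot|$. Lemma 3.1 and (3.2) therefore give
$$|E(z_{t+1})-E(\Phi_\tau\bar z)|+|Q(\bar z)-Q(z)|\le C\tau\nu\|z-\bar z\|_1\le d_t/4 .$$

We also have $|E(\Phi_\tau\bar z)-E(\bar z)|\le\alpha H(z)/4\le d_t/4$. In the first phase this holds for small $c_1$, because $e^{-c/\tau}=\kappa^{-c/c_1}$. In the second it holds as long as $H(z)\le c_2/\kappa$, for a small constant $c_2$. Consequently,
$$E(z_{t+1})\le E(z_t)-d_t/2\le(1-\alpha/4)E(z_t).\tag{3.3}$$
Since $H(z_0)\le8\sqrt\kappa$, the first phase ends with $H\le c_2/(4\kappa)$ if $C_1$ is large. By (3.3) and induction, $H\le c_2/\kappa$ throughout the second phase.

*Step 3: the duality gap.* Let $V_t:=\mathrm{KL}(x^t\|x^*)+\mathrm{KL}(y^t\|y^*)$. Convexity and (3.2) give $V_{t+1}\le(1-\alpha)V_t+C_2(d_t+d_{t+1})$. Define
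$$\Psi_t:=V_t+4C_2\big(E(z_t)+E(z_{t+1})\big).$$
From (3.3) and $d_t\ge\alpha E(z_t)/2$ we get $\Psi_{t+1}\le(1-\alpha/8)\Psi_t$. By (2.1), $\Psi_t$ is within constant factors of $\Delta(x^t,y^t)/\eta$. Applying this to each phase completes the proof. ∎

## 4 A Lower Bound for All Balanced Schedules

**Theorem 4.1.** *There are absolute constants $\bar C,\kappa_0$ such that the following holds. Let $\kappa\ge\kappa_0$ and $1\le T\le\exp(\kappa^{1/250})$. For a balanced schedule, let $\Sigma$ be the sum of $\alpha_t+\beta_t$ over those $t<T$ with*
$$\alpha_t+\beta_t\le\frac{\bar C}{\sqrt\kappa\ln\kappa}.$$
*If $\Sigma\le(\ln\kappa)/1500$, then there are a game with $2T+2$ actions per player and condition number at most $\kappa$, and a pure starting point, such that Algorithm 1 satisfies*
$$\Delta(x^t,y^t)\ge\tfrac34e^{-6\Sigma}\Delta(x^0,y^0)>0,\qquad\forall\,t\le T .$$

In the hard game, each action beats its predecessor and ties with itself, and both players climb this chain. While they use the same action, averaging makes the gap decay. Each switch to the next action causes a small discretization error, whose sign depends on where the switch falls among the steps. Unless the steps are short, we can place the switches so that these errors offset the decay.

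Throughout this section $\kappa$ is large, and
$$s:=\sqrt\kappa/2,\quad \eta:=1/s,\quad p:=s^{1/100},\quad \ell_0:=p^{40},\quad r:=p^{43},\quad \ell:=p^{45},\quad \varrho:=p^{-53}.$$
The exponents are not optimized. Until the final proof we assume $\alpha_t,\beta_t<1$, and we reset $\alpha_t=\beta_t=1/2$ for $t\ge T$.

The *length* of iteration $t$ is $\theta_t:=s(\alpha_t+\beta_t)$. The hypotheses give
$$\min\{s\alpha_t,s\beta_t\}\ge\theta_t/p,\qquad T\le e^{p/10},\qquad e^{6\Sigma}\le p .\tag{4.1}$$
An iteration is *short* if $\theta_t\le4\tau_0$, where $\tau_0:=C_0/\ln p$ and $C_0$ comes from Lemma 4.1. We choose $\bar C$ so that $\Sigma$ counts every short iteration.

### 4.1 Clocks and Thresholds

Define the *clocks* of players I and II by
$$S_t:=\prod_{k<t}(1-\alpha_k)^{-1},\qquad S'_t:=\prod_{k<t}(1-\beta_k)^{-1},$$
and call their values *nodes*. Thus $S_tx^t$ is $x^0$ plus the earlier moves of player I, with move $k$ weighted by $S_{k+1}-S_k$. Unprimed quantities will be measured on I's clock, and primed ones on II's. Put
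$$\mathcal X(v):=S_{t+1}\ \text{ for }v\in(S'_t,S'_{t+1}],\qquad \mathcal Y(u):=S'_t\ \text{ for }u\in(S_t,S_{t+1}].$$
These describe the vertical and horizontal parts of the staircase through the points $(S_t,S'_t)$ and $(S_{t+1},S'_t)$.

Let $\xi$ be a standard logistic random variable conditioned on $|\xi|<p$. For a *threshold* $a>0$, the variable $Z(a):=a/(1-\xi/s)$ ranges over the *window* $(a^-,a^+)$, where $a^\pm:=a/(1\mp p/s)$. It satisfies
$$\Pr(Z(a)\le z)=\Pr\big(\xi\le s(z-a)/z\big).\tag{4.2}$$

For each *stage* $j\ge2$ we will choose thresholds $a_j,a_j'$, with disjoint and increasing windows on each clock. They determine an *intended play* on the actions $0,1,2,\dots$. It starts from $\hat x^0=\hat y^0=e_0$. In iteration $t$, it uses the following moves in place of the logit responses:

- $\hat\pi^t$ is the law of the largest $j$ with $Z(a'_j)\le S'_t$;
- $\hat\sigma^t$ is the law of the largest $j$ with $Z(a_j)\le S_{t+1}$.

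In both cases we take $j=1$ if there is no such stage. Let $\hat x^t,\hat y^t$ be the resulting averages.

On her own clock, player I passes from columns below $j$ to columns at least $j$ during the *changeover* $[\underline b_j,\overline b_j]$, and gives total weight $b_j$ to the columns below $j$, where
$$\underline b_j:=\mathcal X(a_j'^-),\qquad\overline b_j:=\mathcal X(a_j'^+),\qquad b_j:=\mathbb E\,\mathcal X(Z(a_j')).$$
Define $\underline b'_j,\overline b'_j,b'_j$ in the same way from $\mathcal Y$ and $a_j$. For $j=1$ all six numbers equal $1$.

The *gain* of stage $j$ is the vector $(b_j-a_j,\ b_j'-a_j')$. We accumulate the gains as
$$U_1=U_1':=\varrho,\qquad U_j:=U_{j-1}+b_j-a_j,\qquad U'_j:=U'_{j-1}+b'_j-a'_j .$$
In the game of Section 4.4, $U_j$ will be the cumulative payoff of row $j$ while column $j$ is played. Our aim is to make $U_j$ and $U'_j$ grow as fast as the clocks.

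### 4.2 The Gain Available in a Block

The first lemma says that logistic smoothing cannot hide a step of length $2\tau_0$. It is the source of the factor $\ln\kappa$, and is proved in Appendix B.

**Lemma 4.1.** *There is an absolute constant $C_0$ such that the following holds for large $p$ and $\tau_0=C_0/\ln p$. Let $\omega:[-2p,2p]\to[-p^6,p^6]$ be such that $\omega(u)+u$ is nondecreasing, and is constant on $(-\tau_0,\tau_0)$. Then the oscillation of $v\mapsto\mathbb E\,\omega(v+\xi)$ on $[-p,p]$ is at least $1/p$.*

Divide the iterations into consecutive *blocks*. A block ends at the first iteration that has length greater than $\ell$, or that brings the total length of the block to at least $9\ell$.

- The block is *giant* if its last iteration has length greater than $\ell$.
- Otherwise it is *regular*, and its length lies in $[9\ell,10\ell]$.
- A regular block is *slow* if its short iterations have total length at least $2\ell$.

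In a regular block that starts at iteration $t_*$, we use *local coordinates* $(u,v)$, which stand for the clock values $S_{t_*}(1+u/s)$ and $S'_{t_*}(1+v/s)$. Denote the nodes by $(u_t,v_t)$. Since $\ell/s=p^{-55}$, (4.1) gives
$$\theta_t/p\le s\alpha_t\le u_{t+1}-u_t\le2\theta_t,\qquad\theta_t/p\le s\beta_t\le v_{t+1}-v_t\le2\theta_t.\tag{4.3}$$

**Lemma 4.2.** *Every regular block has a finite set of options, each consisting of thresholds $(a,a')$ and a credit in $\mathbb R^2$, with the following properties in local coordinates.*

1. *The windows and changeovers are at distance at least $\ell/(2p)$ from the ends of the block, and the changeovers have length $O(p^3)$.*
2. *The credit has norm $O(\ell_0)$ and is at most the gain in each coordinate.*
3. *Some convex combination of the credits has both coordinates at least $-p^{-30}$, and at least $p^{-7}$ if the block is not slow.*

*Proof.* Remove from each end of the block a minimal run of iterations of length at least $\ell$. The remaining middle part has length at least $5\ell$. For all options below, property 1 follows from (4.3).

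Suppose first that the middle part contains an iteration with $\theta_t>p^3$. Both of its increments in (4.3) exceed $p^2$. Take $a'=v_t+2p$, and either $a=u_t+2p$ or $a=u_{t+1}+2p$. The gains are at least $(4p,-2p)$ and $(-2p,4p)$, respectively. We use these as credits, and their average is $(p,p)$.

Otherwise, cut the middle part into segments of length between $\ell_0$ and $3\ell_0$, and discard the first and the last. Choose one of the others. If the block is not slow, we can choose it so that short iterations make up less than half of its length. Let $I$ and $I'$ be its projections on the two axes. Their lengths lie in $[\ell_0/p,6\ell_0]$.

We allow all $(a,a')\in I\times I'$, with credit equal to the gain. By separation and Carathéodory's theorem, it suffices to find, for each $\lambda,\mu\ge0$ with $\lambda+\mu=1$, an option whose *value* $\lambda(b-a)+\mu(b'-a')$ meets the bound in property 3.

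Let $\omega(u,v):=\lambda u-\mu v+\text{const}$ vanish at the first node of the segment. Define
$$\omega_1(u):=\omega(u,\mathcal Y(u)),\quad\omega_2(v):=\omega(\mathcal X(v),v),\quad g(a):=\mathbb E\,\omega_1(a+\xi),\quad f(a'):=\mathbb E\,\omega_2(a'+\xi).$$
By (4.2), the distribution function of $Z(a)$ in local coordinates is $\Pr(\xi\le(u-a)/(1+u/s))$. It differs from that of $a+\xi$ by $O(p\ell/s)$. Since $\mathcal X$ and $\mathcal Y$ are monotone and vary by $O(p^3)$ within distance $2p$ of a threshold, the value of $(a,a')$ is
$$f(a')-g(a)+O(p^{-51}).\tag{4.4}$$

At a node of the segment, both $f(v_t)$ and $g(u_t)$ equal $\omega(u_t,v_t)+O(p^3)$. If $|\omega|>p^4$ at some node, we place one threshold at that node and the other at the first node, and obtain a value at least $1$.

We may therefore assume that $\omega=O(p^4)$ along the staircase over the segment. In particular, $\lambda|I|-\mu|I'|=O(p^4)$. This forces $\lambda|I|,\mu|I'|\ge c\ell_0/p$ and $\lambda,\mu\ge c/p$. Integrating $\omega\,d\omega$ along the staircase gives
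$$\lambda\int_I\omega_1-\mu\int_{I'}\omega_2=O(p^8).$$
Hence the means of $\omega_1$ on $I$ and of $\omega_2$ on $I'$ differ by $O(p^9/\ell_0)$. Smoothing changes each integral by $O(p^5)$. So the means $\bar g$ and $\bar f$ of $g$ and $f$ satisfy $\bar f-\bar g=O(p^{-31})$, and
$$\max_{I'}f-\min_Ig\ \ge\ (\max_{I'}f-\bar f)+(\bar g-\min_Ig)-O(p^{-31}).\tag{4.5}$$
Together with (4.4), this proves the bound $-p^{-30}$.

Now suppose that the block is not slow. We can greedily pick $c\ell_0/p^3$ non-short iterations of the segment that are separated from each other, and from its ends, by length at least $p^3$. Each has an increment of at least $2\tau_0$ on one of the axes.

Suppose that this is the $u$-axis for at least half of them. Apply Lemma 4.1 to $-\omega_1/\lambda$, centered at the midpoint of such an increment. Within distance $p$ there is a point where $g\ge\min_Ig+\lambda/p$. Since $g(u)-\lambda u$ is nonincreasing, $g\ge\min_Ig+\lambda/(2p)$ on an interval of length $1/(2p)$ to the left of that point. By (4.3), these intervals are disjoint and lie in $I$. Thus $\bar g-\min_Ig\ge cp^{-6}$.

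For the $v$-axis, the same argument applied to $\omega_2/\mu$ gives $\max_{I'}f-\bar f\ge cp^{-6}$. In either case, (4.4) and (4.5) give a value at least $p^{-7}$. ∎

### 4.3 Choice of the Thresholds

Only one option can be used in each block. The next lemma rounds the convex combinations without accumulating error.

**Lemma 4.3** (after Bárány and Grinberg [14])**.** *Let $G_1,\dots,G_K\subset\mathbb R^2$ be finite, and let $\bar g_i\in\operatorname{conv}G_i$. One can choose $g_i\in G_i$ such that, for each $k$, the vector $\sum_{i\le k}(g_i-\bar g_i)$ is a sum of at most two vectors, each in $\operatorname{conv}G_i-\operatorname{conv}G_i$ for some $i\le k$.*

*Proof.* As $k$ increases, maintain points of $\operatorname{conv}G_i$, $i\le k$, with sum $\sum_{i\le k}\bar g_i$. All but at most two of them are permanently fixed in their sets $G_i$.

If adding $\bar g_{k+1}$ creates three unfixed points, their convex weights range over a polytope with five equality constraints. A vertex has at most five positive weights, so one of the three points can be fixed. At the end, fix the remaining points arbitrarily. ∎

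Each regular block receives one stage. We choose its option by Lemma 4.3, applied to the credits of Lemma 4.2 converted back to clock units. (There are finitely many regular blocks.)

A giant block with last iteration $t$ receives two stages $j$ and $j+1$:
$$a_j=S_t\Big(1+\frac{2r}s\Big),\quad a'_j=S'_t\Big(1+\frac{2r}s\Big),\quad a_{j+1}=S_{t+1}\Big(1+\frac{2p}s\Big),\quad a'_{j+1}=S'_t\Big(1+\frac{3r}s\Big).$$
By (4.1), we have $S_{t+1}-S_t\ge prS_{t+1}/s$, and likewise for $S'$. It follows that
$$b_j=b_{j+1}=S_{t+1},\qquad b'_j=S'_t,\qquad S'_{t+1}\le\underline b'_{j+1}\le\overline b'_{j+1}\le(1+p^3/s)S'_{t+1},\tag{4.6}$$
where the first three changeovers are single points.

Let $\zeta_j$ be the node at the end of the block of stage $j$. Call the last stage of a block *closing*. Stage $1$ is also closing, with $\zeta_1=1$.

**Lemma 4.4.** *The following statements hold, and so do their primed versions. For closing stages $i\le k$,*
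$$U_k\ge U_i+\varrho\,(e^{-6\Sigma}\zeta_k-\zeta_i)_+-p^{41}\zeta_k/s.\tag{4.7}$$
*In particular, $U_k\ge(1-o(1))\varrho e^{-6\Sigma}\zeta_k\ge p^{-54}\zeta_k/2$. Moreover, for all $j\ge2$:*

- *(a) $\overline b_j\le(1+p^4/s)\underline b_j$. If $j$ is not closing, then $U_{j+1}\ge U_j-2p\zeta_j/s$.*
- *(b) $\overline b_{j-1}\le a_j^-$, $\ a_j^+<a_{j+1}^-$, and $a_j^++r\zeta_j/s\le\underline b_{j+1}$.*
- *(c) $0<a_j-b_{j-1}\le U_{j-1}$.*
- *(d) If a node $z$ satisfies $\min\{a_j^-,\underline b_j\}<z<\overline b_j$, then $\overline b_j-z\le U_j/2$ and $a_{j+1}-b_j\ge rz/s$.*
- *(e) For each node $z$ there is a closing stage $k$ with $\overline b_k\le(1+p^4/s)z$, $\ z\le\underline b_{k+1}$, and $\zeta_k=(1+o(1))z$.*

*Proof.* We first prove (4.7), by treating the three kinds of blocks.

- By (4.6), a giant block increases $U$ by at least $(S_{t+1}-S_t)/2$, while its clock advances by at most $12p(S_{t+1}-S_t)$. The same holds for $U'$.
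- In a regular block that is not slow, the convex combination of credits is at least $p^{-7}S_{t_*}/s$, while the clock advances by at most $11\ell S_{t_*}/s$.
- There are at most $s\Sigma/(2\ell)$ slow blocks. Up to stage $k$, their convex combinations sum to at least $-p^{26}\zeta_k/s$.

In the first two cases, the contribution is at least $\varrho$ times the advance of the clock. The slow blocks together multiply the clock by at most $e^{6\Sigma}$. Hence the other blocks between $\zeta_i$ and $\zeta_k$ advance it by at least $(e^{-6\Sigma}\zeta_k-\zeta_i)_+$. Rounding costs $O(\ell_0\zeta_k/s)$ by Lemma 4.3. This proves (4.7). Taking $i=1$ gives the stated consequence.

Statement (a) follows from Lemma 4.2 and (4.6). For the rest, note two facts about every block. Its thresholds are at least $1+2r/s$ times its initial node. Its changeovers lie between its initial node and $1+p^3/s$ times its final node.

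(b) These facts and (4.6) give the first two inequalities. For the third, we always have $\underline b_{j+1}\ge\zeta_j$. We also have $a_j^+\le(1-r/s)\zeta_j$, except for the second unprimed threshold of a giant block. In that case $a_j^+\le(1+4p/s)\zeta_j$ and $\underline b_{j+1}\ge(1+2r/s)\zeta_j$.

(c) Positivity follows from (b). If $j-1$ is closing, then $a_j-b_{j-1}=O(p^{-55}\zeta_{j-1})\le U_{j-1}$. Otherwise $j$ is the second stage of a giant block, and
$$a_j-b_{j-1}=2pS_{t+1}/s\le U_{j-1},\qquad a'_j-b'_{j-1}=3rS'_t/s\le U'_{j-2}-2rS'_t/s=U'_{j-1}.$$

(d) By (4.6), such a node exists only for a regular stage, or on the primed clock for the second stage of a giant block. In both cases $j$ is closing, and on the clock in question
$$(1-O(p^{-55}))\zeta_j\le z<\overline b_j\le(1+p^3/s)\zeta_j,\qquad a_{j+1}\ge(1+2r/s)\zeta_j .$$
Both claims follow.

(e) Take the largest closing $k$ with $\min\{\underline b_k,\zeta_k\}\le z$. The first inequality follows from (a) and (4.6). If the next block is regular, then $z<\underline b_{k+1}$ by maximality. If it is giant with last iteration $t$, then $z<S_{t+1}$, and so $z\le S_t\le\underline b_{k+1}$. In all cases $z/\zeta_k=1+O(\ell/s)$. ∎

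### 4.4 The Payoff Matrix

Let $q_j:=1-(a_j-b_{j-1})/U_{j-1}$, and define $q'_j$ likewise. By Lemma 4.4(c), both lie in $[0,1]$. Define a matrix $M$ with zero diagonal by $M_{10}=-M_{01}=\varrho$ and, for $j\ge2$ and $i\le j-2$,
$$M_{j,j-1}=-M_{j-1,j}=1,\qquad M_{ji}=q_jM_{j-1,i},\qquad M_{ij}=q'_jM_{i,j-1}.$$
Its entries lie in $[0,1]$ below the diagonal and in $[-1,0]$ above it.

**Lemma 4.5.** *Let $z=S_t$.*

1. *$\max_j(M\hat x^t)_j\ge(1-o(1))\varrho e^{-6\Sigma}$.*
2. *If $z\in(a_j^-,a_j^+)$, then $(M\hat x^t)_j-(M\hat x^t)_{j-1}=(z-a_j)/z$.*
3. *Row $0$, and each row $j\ge1$ with $z\notin(a_j^-,a_{j+1}^+)$, is at least $p/s$ below the maximum. Here $a_1^-:=0$.*

*The primed statements hold for $-M^\top\hat y^t$.*

*Proof.* We use only Lemma 4.4, so it suffices to treat the rows. Let $X:=z\hat x^t$, $R:=MX$ and $R^*:=\sup_jR_j$.

Column $i\ge1$ receives total weight $b_{i+1}-b_i$, all of it within $[\underline b_i,\overline b_{i+1}]$, and column $0$ has weight $1$. By induction on $j$, the total weights of the columns below $j$ contribute exactly $U_j$ to row $j$, because $q_jU_{j-1}+b_j-b_{j-1}=U_j$. Consequently,
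$$R_j\ge U_j-(\overline b_j-z)_+\qquad\text{if }z\le\underline b_{j+1},\tag{4.8}$$
$$R_j-R_{j-1}=X_{j-1}+X_j-(1-q_j)U_{j-1}=z-a_j\qquad\text{if }\overline b_{j-1}\le z\le\underline b_{j+1}.\tag{4.9}$$

With $k$ as in (e), inequality (4.8) gives $R^*\ge U_k-p^4z/s$. This proves statement 1. It also settles row $0$, since $R_0\le0$. Statement 2 follows from (4.9) and (b). Two kinds of rows remain.

*Future rows.* We show by induction on $j\ge2$ that $z\le a_j^-$ implies $R_j\le R^*-pz/s$. There are three cases.

- If $z\ge\overline b_{j-1}$, which always holds for $j=2$, use (4.9).
- If $z\le\min\{a_{j-1}^-,\underline b_{j-1}\}$, then $R_j=q_jR_{j-1}\le R_{j-1}$, and the induction hypothesis applies.
- Otherwise (d) applies to stage $j-1$. By (a), (d) and (4.8),
$$R_j-R_{j-1}=X_{j-1}-(1-q_j)R_{j-1}\le p^4z/s-\tfrac12(a_j-b_{j-1})\le-pz/s .$$

*Past rows.* Let $z\ge a_j^+$. We show that $R_{j-1}\le R^*-pz/s$. If $z\le\underline b_{j+1}$, use (4.9). Otherwise (a) gives $X_j\ge b_{j+1}-b_j-p^4z/s$, and then (b) gives
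$$R_{j-1}\le U_{j-1}-X_j\le U_j-(b_{j+1}-a_j)+p^4z/s\le U_j-p^{43}\zeta_j/s+p^4z/s .$$
In this case $k\ge j+1$. Apply (4.7), starting from the closing stage of the block of $j$. Together with (a) and (4.1), it gives
$$R^*\ge U_j+\varrho\,\big(z/(2p)-\zeta_j\big)_+-O(p^{41}z/s).$$
Since $\varrho\ge p^{43}/s$, we obtain $R^*-R_{j-1}\ge(p^{42}/2-O(p^{41}))z/s\ge pz/s$. ∎

### 4.5 Proofs of Theorems 4.1 and 1.1

Each block has at most two stages. Hence, up to time $T$, the intended play and the maximizers in Lemma 4.5 involve only actions up to $J:=2T+1$. We delete all later actions.

By (4.2) and Lemma 4.5, the intended moves are within $O(Je^{-p})$ of the logit responses for $M$. Such errors could grow exponentially with $t$. We remove them by adjusting the matrix.

**Lemma 4.6.** *There are vectors $d,d'$ with entries at most $e^{-p/8}$ in absolute value such that the following holds. Algorithm 1, run from $x^0=y^0=e_0$ on $A:=M+d\mathbf 1^\top-\mathbf 1d'^\top$, satisfies $\|x^t-\hat x^t\|_1,\|y^t-\hat y^t\|_1\le e^{-p/4}$ for all $t\le T$.*

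*Proof.* Let $\delta:=e^{-p/2}$. Let $\mathcal K$ be the set of sequences of moves $(\pi^t,\sigma^t)_{t<T}$ in which each move is within $\sqrt\delta$ of the intended one in $\ell_1$, and has mass at most $\delta$ outside the support of the intended one. This set is nonempty, convex and compact. Given an element of $\mathcal K$, let $x^t,y^t$ be its averages.

An intended move is pure except during a changeover. Each block multiplies each clock by at least $1+r/s$. So by Lemma 4.4(a), changeovers carry a fraction $O(p^4/r)$ of the weight up to any node. Therefore
$$\|x^t-\hat x^t\|_1,\ \|y^t-\hat y^t\|_1\le O(p^{-39})\sqrt\delta+2\delta\le\vartheta:=p^{-38}\sqrt\delta .$$

Let $M_j$ be the $j$-th row of $M$, and let $\epsilon_{j,t}:=\langle M_j-M_{j-1},x^t-\hat x^t\rangle$. Set $d_0=d_1=0$. If the window of $a_j$ contains a node $S_t$ with $t\le T$, let $t_j$ be the first such index and set $d_j:=d_{j-1}-\epsilon_{j,t_j}$. Otherwise set $d_j:=d_{j-1}$. Then $\|d\|_\infty\le2J\vartheta\le e^{-p/8}$. Define $d'$ in the same way from $-M^\top$ and $y^t$.

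Consider the continuous map that replaces the moves by
$$\tilde\sigma^t:=\mathrm{sm}\big(s(Mx^{t+1}+d)\big),\qquad\tilde\pi^t:=\mathrm{sm}\big(s(-M^\top y^t+d')\big).$$
We claim that it maps $\mathcal K$ into itself. We check this for $\tilde\sigma^t$, as $\tilde\pi^t$ is symmetric.

The logits of $\tilde\sigma^t$ differ from $sM\hat x^{t+1}$ by $o(1)$. By Lemma 4.5, its mass outside the support of $\hat\sigma^t$ is $O(Je^{-p})=o(\delta)$. This suffices unless $S_{t+1}$ lies in the window of some $a_j$.

Inside that window, Lemma 4.4(b) shows that only columns $j-1$ and $j$ are intended. On both of them, $M_j-M_{j-1}$ equals $1$. Thus, for consecutive nodes $S_k,S_{k+1}$ in the window,
$$|\epsilon_{j,k+1}-\epsilon_{j,k}|\le\alpha_k(2\vartheta+3\delta).$$
These $\alpha_k$ sum to at most $\ln(a_j^+/a_j^-)\le3p/s$. By the choice of $d_j$, the difference between logits $j$ and $j-1$ therefore has error $O(p\vartheta)=o(\sqrt\delta)$. Hence $\|\tilde\sigma^t-\hat\sigma^t\|_1\le\sqrt\delta$, which proves the claim.

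Brouwer's theorem gives a fixed point. Adding a constant to all logits does not change $\mathrm{sm}$, so this fixed point is the run of Algorithm 1 on $A$. ∎

*Proof of Theorem 4.1.* The matrix $A$ of Lemma 4.6 has entries in $[-2,2]$, and $\eta=2/\sqrt\kappa$. So the condition number is at most $\kappa$. For all $x,y$,
$$\Delta(x,y)=\max_j(Ax)_j+\max_i(-A^\top y)_i+O(\eta\ln(J+1)),$$
and the last term is $O(p^{-99})$. Since $\varrho e^{-6\Sigma}\ge p^{-54}$, Lemmas 4.5 and 4.6 give
$$\Delta(x^0,y^0)=(2+o(1))\varrho,\qquad\Delta(x^t,y^t)\ge(2-o(1))\varrho e^{-6\Sigma}\quad(t\le T).$$
This proves the theorem when all step-sizes are below $1$.

Otherwise, in each iteration with a unit step, multiply both step-sizes by $1-1/k$. This preserves balance and $\Sigma$. The resulting matrices have the same size and are bounded, so we may pass to a convergent subsequence as $k\to\infty$. The iterates and the gap depend continuously on the matrix and the step-sizes. ∎

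*Proof of Theorem 1.1.* The upper bound follows from Theorem 3.1.

For the lower bound, suppose that a balanced schedule attains $\varepsilon\le1/2$ in $T$ iterations. Lemma 2.1 gives $T\ge\frac14\sqrt\kappa\ln(1/\varepsilon)$, which suffices if $\kappa<\kappa_0$. For $\kappa\ge\kappa_0$, Theorem 4.1 shows that
$$T>\exp(\kappa^{1/250}),\qquad\text{or}\qquad\Sigma>\frac{\ln\kappa}{1500},\qquad\text{or}\qquad6\Sigma\ge\ln\frac3{4\varepsilon}\ge\frac12\ln\frac1\varepsilon .$$
Since $\Sigma\le\bar CT/(\sqrt\kappa\ln\kappa)$, in every case
$$T\ge c\sqrt\kappa\ln\kappa\,\min\{\ln\kappa,\ln(1/\varepsilon)\}.$$
Averaging the two lower bounds on $T$ completes the proof. ∎

## Appendix A: Proof of Lemma 3.1

Write $u:=\pi-x^*$, $w:=\sigma-y^*$, $F:=\mathrm{KL}(y^*\|\sigma)$ and $G:=\mathrm{KL}(x^*\|\pi)$. Let $\nabla_\sigma$ and $\nabla_\pi$ denote gradients in the logits, so that $\nabla_\sigma F=w$ and $\nabla_\pi G=u$.

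*The function $Q_2$.* Let $(u',w')$ correspond to $\Phi_\tau z$. The trapezoidal rule, applied to the two halves of $\Phi_\tau$, gives
$$H(\Phi_\tau z)-H(z)=\tfrac\tau2\langle w+w',Bu\rangle-\tfrac\tau2\langle w',B(u+u')\rangle+O(\tau^3|z|^3).$$
Hence $Q_2:=\frac\tau2\langle w,Bu\rangle$ has the required properties.

*A formal invariant.* Consider the Poisson bracket
$$\{f,g\}:=\langle\nabla_\sigma f,B\nabla_\pi g\rangle-\langle\nabla_\sigma g,B\nabla_\pi f\rangle,$$
and the derivations $D_1:=\{\cdot,G\}$ and $D_2:=\{\cdot,F\}$. Their flows are the two halves of $\Phi_\tau$. So the Taylor series of $f\circ\Phi_\tau$ in $\tau$ is $e^{\tau D_1}e^{\tau D_2}f$.

By Dynkin's form of the Baker-Campbell-Hausdorff formula, the degree-$k$ part of $\ln(e^{D_1}e^{D_2})$ is a combination of nested commutators. The absolute values of its coefficients sum to at most $C^k$, since the series is majorized by $-\ln(2-e^{2t})$. By the Jacobi identity, as formal series,
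$$e^{\tau D_1}e^{\tau D_2}=\exp\big(\tau\{\cdot,\tilde H\}\big),\qquad\tilde H=H+\sum_{k\ge2}\tau^{k-1}H_k .$$
Here $H_k$ is a combination, with total coefficient at most $C^k$, of the functions $D_{i_1}\cdots D_{i_{k-2}}\langle w,Bu\rangle$. Since $\{\tilde H,\tilde H\}=0$, we have $\tilde H\circ\Phi_\tau=\tilde H$ formally. Thus, for $Q:=\sum_{k=2}^K\tau^{k-1}H_k$, the defect
$$\mathcal D(\tau,z):=(H+Q)(\Phi_\tau z)-(H+Q)(z)$$
vanishes to order $K+1$ at $\tau=0$.

*Estimates.* Let $(u,w)$ be complex with $\sum_iu_i=\sum_jw_j=0$, and use the norm $|z|=\|u\|_1+\|w\|_1$. In these variables, $D_1$ is the polynomial vector field $\dot\sigma_j=\sigma_j((Bu)_j-\langle\sigma,Bu\rangle)$, and $D_2$ has the same form. Both vanish at the origin and have norm at most $C$ on $|z|\le7$, in every dimension.

Applying Cauchy's estimate $k-2$ times, and shrinking the radius by $1/k$ each time, gives $|H_k|\le(Ck)^{k-1}$ on $|z|\le6$. Hence $|Q|\le C|\tau|$ there for complex $|\tau|\le c_3/K$, where $c_3$ is a small constant.

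For such $\tau$ and $|z|\le5$, the normalizing sums in $\Phi_\tau$ are $1+O(|\tau|)$. So $\Phi_\tau$ is holomorphic and moves points by $O(|\tau|)$. The increment of $F$, which is
$$\ln\langle\sigma,e^{\tau Bu}\rangle-\tau\langle y^*,Bu\rangle,$$
is holomorphic and $O(|\tau|)$, and the same holds for $G$. Thus $|\mathcal D|\le C|\tau|$.

The order of vanishing in $\tau$ extends to complex $z$ by the identity theorem. Also, $\mathcal D$ and $Q$ vanish to second order at $(u,w)=0$. The Schwarz lemma, first in $\tau$ and then along complex lines through the origin, gives
$$|\mathcal D|\le C|\tau|\,(K|\tau|/c_3)^K|z|^2,\qquad|Q|\le C|\tau||z|^2 .$$
By Cauchy's estimate, the derivative of $Q$ has norm at most $C|\tau||z|$ on $|z|\le4$. Taking $K=\lfloor c_3/(e\tau)\rfloor$ and $Q_1:=Q$ completes the proof. ∎

## Appendix B: Proof of Lemma 4.1

Extend $\omega$ to $\mathbb R$ by its endpoint values, so that $\omega(u)+u$ remains nondecreasing. Let $k$ be the standard logistic density, and let $f:=k*\omega$. Conditioning on $|\xi|<p$ changes $f$ by $O(p^6e^{-p})$. It therefore suffices to show that the oscillation of $f$ on $[-p,p]$ is at least $2/p$.

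We use a test function that is nonpositive outside the step, as in classical bounds on gaps between quadrature nodes:
$$\psi(u):=\Big(1-\frac{u^2}{\tau_0^2}\Big)\Big(\frac{\sin(Ku/\tau_0)}{Ku/\tau_0}\Big)^4e^{-u^2}.$$
For $\tau_0\le1$ and a large absolute constant $K$,
$$\int\psi\ \ge\ \frac{\tau_0}K\Big(\int\frac{\sin^4v}{v^4}e^{-v^2}dv-\frac1{K^2}\int\frac{\sin^4v}{v^2}dv\Big)\ \ge\ c\tau_0 .$$
The measure $d(\omega(u)+u)$ is nonnegative and is supported where $\psi\le0$. Integration by parts gives
$$\int\psi'\omega=\int\psi\,du-\int\psi\,d(\omega(u)+u)\ \ge\ c\tau_0 .$$

The function $\psi$ is entire. Define
$$\rho(v):=\frac{\psi(v+\mathrm i\pi)-\psi(v-\mathrm i\pi)}{2\pi\mathrm i}.$$
The Fourier transforms satisfy $\hat k(t)=\pi t/\sinh(\pi t)$ and $\hat\rho(t)=\frac{\mathrm i}{\pi}\sinh(\pi t)\hat\psi(t)$. Hence $k*\rho=\psi'$ and $\int\rho=0$. Moreover, $|\rho(v)|\le e^{C/\tau_0}e^{-v^2/2}$. Since $k$ is even,
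$$c\tau_0\le\int\rho(v)\big(f(v)-f(0)\big)dv\le Ce^{C/\tau_0}\Big(\operatorname*{osc}_{[-p,p]}f+p^6e^{-p^2/4}\Big).$$
Choose $C_0$ so that $e^{C/\tau_0}=p^{C/C_0}\le\sqrt p$. The oscillation is then at least $2/p$ for large $p$. ∎
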